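# A Square-Root Law for Labels in Personalized Activity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless health monitor activates one of $K$ classifiers per request and must pay to see the true activity. Bandit methods for this task learn nothing from an unlabeled request, although the classifier's output is always visible. This paper determines what that output is worth. Suppose that the confusion matrices are known, that each classifier recognizes each activity at least half of the time, and that the frequencies of the activities are an unknown smooth function of the context. We show that the output of the one active classifier can score all the inactive ones, so that labeling a fraction $q$ of the requests does the work of labeling a fraction $\sqrt q$. We find the minimax regret up to constant factors for every horizon $T$, every $K$ and every label price. With a single context, many classifiers and a fixed price, it is $T^{3/5}$ up to a logarithm of $K$, in place of the usual $T^{2/3}$. The rate $T^{2/3}$ is attained with no labels at all. These upper bounds depend neither on the number of activities nor on any condition number. For unknown confusion matrices and fixed numbers of classifiers and activities, we again find the minimax regret, and we characterize when costly labels leave its order unchanged.

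**Index Terms**—Wireless health, activity classification, active learning, contextual bandits, label shift, minimax regret

## I. INTRODUCTION

Body-worn sensors let clinicians follow a patient's rehabilitation at home, but such systems must ration two resources. Battery life limits how many sensors, and hence how many classifiers, can be active. The time of patients and physicians limits how many activities can be labeled. Xu, Song, van der Schaar, Xu and Pottie [1] model this as a contextual bandit problem. For each request, an activity classification module (ACM) sees a context, activates one classifier, and decides whether to buy the label.

In their algorithm, a request whose label is not bought contributes nothing to the reward estimates. This is unavoidable for a general bandit arm. A classifier, however, always reports an activity, and its reports reflect what users do in the current context. Three questions follow. 1) Can the unlabeled output of one classifier help to evaluate classifiers that were never switched on? 2) How many labels can such outputs replace? 3) The regret bound of [1] is the same with free and with costly labels; is that ever true of the *optimal* regret?

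This paper answers all three. First, we give a scoring rule that turns one output into reward estimates for all classifiers. It requires that each classifier be right on each activity with probability at least $1/2$, and it allows singular confusion matrices. Second, we prove a square-root law. If only labels are used and a fraction $q$ of the requests is labeled, selecting classifiers to accuracy $\varepsilon$ takes about $\ln K/(q\varepsilon^2)$ requests [2]. With the outputs,

$$\frac{\ln(1+K\sqrt q)}{\sqrt q\,\varepsilon^2}$$

requests suffice, up to a constant. A matching lower bound gives the minimax regret at every label price, including its logarithmic factor. Third, when the confusion matrices must be learned, we show that costly labels leave the optimal rate unchanged exactly when the one-half condition holds and some context coordinate affects only the frequencies of the activities.

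Section II reviews earlier work and Section III gives the model. Section IV treats known confusion matrices and contains the main result. Section V treats unknown ones, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORKS

### A. Bandits with costly labels

With $d$-dimensional contexts and Hölder exponent $\alpha$, the worst-case bound of [1] is $O(T^{(d+\alpha)/(d+1.5\alpha)})$. With free rewards the optimal exponent is $(d+\alpha)/(d+2\alpha)$ [3], [4]. Without contexts, a fixed price per observation raises the optimal regret from $\sqrt T$ to $T^{2/3}$ [5], [6]. Query budgets are studied in [2], [7] and action-dependent prices in [8]. Song and Xu [9] recover the free-label rate by letting the price fall as the learner grows confident. Here the price stays fixed, and the gain comes from an observation that these models omit.

### B. Learning from unlabeled predictions

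Inverting a confusion matrix is a standard way to estimate shifted class frequencies [10] or a classifier's accuracy [11]. Online versions appear in [12], [13]. They observe a fixed reference classifier on every request, and their guarantees require its confusion matrix to be well conditioned. Active model selection [14] observes the predictions of all classifiers, and unsupervised sensor selection [15] observes several stages of a cascade. Our ACM sees one prediction, from a classifier that it chose, and every available matrix may be singular.

### C. Partial monitoring and sources of the techniques

With known matrices and one context, our problem is a finite partial monitoring game. For a fixed game, the minimax regret is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [16]. The exponent $3/5$ is consistent with this, since it describes a regime in which $K$ grows with $T$.

Several tools are borrowed. Lemma 1 is an averaged form of the classical maximum argument for diagonally dominant matrices [17]. Correcting a prediction-based estimate with a few labels is the idea of prediction-powered inference [18], and optimistic biasing of reward estimates goes back to [19]. The tuning of the Tsallis entropy follows Eldowa *et al.* [20]. Arranging the arms of the lower bound in groups follows Chen, He and Zhang [21]. To our knowledge, the cross-scoring rule, the square-root law and the resulting minimax rates are new.

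## III. SYSTEM MODEL

### A. Activity Classification Module

Requests arrive in slots $t=1,\dots,T$. Their contexts $\theta^t\in[0,1]^d$ form an arbitrary sequence, fixed in advance and revealed one at a time. The case $d=0$ means a single context.

After seeing $\theta^t$, the ACM chooses a classifier $f^t\in\{1,\dots,K\}$, where $K\ge2$, and a labeling action $\tau^t\in\{0,1\}$. The true activity $Y^t$ is drawn independently from an unknown distribution $\pi_{\theta^t}$ on a set of $m$ activities. We call $\pi_\theta$ the *activity mix*. The classifier then produces an output $O^t\sim C_{f^t,\theta^t}(Y^t,\cdot)$, where $C_{f,\theta}$ is a row-stochastic $m\times m$ *confusion matrix*. Its diagonal entries are the *recalls*.

The ACM always sees $O^t$. If $\tau^t=1$, it also sees $Y^t$ and pays $\delta\in[0,\infty]$. The value $\delta=\infty$ means that labels are unavailable.

### B. Contexts and Classifiers

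A user's age may change how well a movement is recognized, whereas the location may change only which movements occur. We therefore let the confusion matrices depend on the first $d_0\le d$ coordinates, called the *profile*. Below, $\|\cdot\|$ is the maximum norm and $\mathrm{TV}$ is total variation distance.

**Assumption 1** (Smoothness). For some $\alpha\in(0,1]$, we have $\mathrm{TV}(\pi_\theta,\pi_{\theta'})\le\|\theta-\theta'\|^\alpha$. Each row of each $C_{f,\theta}$ depends only on the profile and satisfies the same inequality.

**Assumption 2** (Recall). For some $\eta\in[0,1/2]$, we have $C_{f,\theta}(y,y)\ge 1/2-\eta$ for all $f,\theta,y$.

The choice $d_0=d$, $\eta=1/2$ imposes nothing beyond smoothness. We write $D=d/\alpha$ and $D_0=d_0/\alpha$. The ACM knows $T,\alpha,d_0,\eta$ and $\delta$.

### C. Classification Reward and Learning Regret

Classifier $f$ has a known sensing cost $c_f\in[0,1]$ and expected reward

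$$\mu_\theta(f)=\sum_y\pi_\theta(y)C_{f,\theta}(y,y)-c_f.$$

As in [1], the regret includes the money spent on labels:

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_f\mu_{\theta^t}(f)-\mu_{\theta^t}(f^t)+\delta\tau^t\Big].$$

A policy that buys no labels has regret at most $2T$.

For $\zeta\in(0,1]$, the *$\zeta$-partition* of $[0,1]^k$ consists of $\lceil\zeta^{-1/\alpha}\rceil^k\le2^k\zeta^{-k/\alpha}$ equal cubes, called cells. Each reward varies by at most $2\zeta$ within a cell of the context space. Hence the classifier that is best at the center is $4\zeta$-optimal throughout the cell.

## IV. PERSONALIZED CLASSIFICATION WITH KNOWN CONFUSION MATRICES

In this section the confusion matrices are known, for example from the data used to build the classifiers, and $\eta=0$. Personalization then consists of adapting to the unknown activity mix.

The idea is to treat the ACM's own random choice of classifier as a single mixed classifier. If a classifier that is chosen often has a high recall on some activity, then the mixed classifier is informative about that activity. Thus the output carries information where it is needed to compare the leading candidates.

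### A. Algorithm Description

We suppress the context in the notation. The first two notions are defined for general $\eta$, since Section V uses them too.

- **Margins.** Let $\gamma_g(y)=2C_g(y,y)-1+2\eta\ge0$. Then
$$\mu(g)=\tfrac12-\eta+\tfrac12\pi^\top\gamma_g-c_g. \tag{1}$$

- **Scores.** Given a distribution $p$ on the classifiers and $\rho>0$, put
$$\bar C=\sum_fp_fC_f,\qquad v_g=\big(\bar C+(2\eta+\rho)I\big)^{-1}\gamma_g. \tag{2}$$
The *self-score* of $f$ at accuracy $\varepsilon$ is $u_f=(C_f+(2\eta+\varepsilon)I)^{-1}\gamma_f$. It equals $v_f$ when $p$ is concentrated on $f$ and $\rho=\varepsilon$.

- **Effective number of classifiers.** For $\varepsilon\in(0,1]$, define
$$\rho(\varepsilon)=\min\Big\{1,\ \max\big\{\varepsilon,\sqrt{\varepsilon/\delta}\big\}\Big\},\qquad H(\varepsilon)=\frac{\ln(1+K\rho(\varepsilon))}{\rho(\varepsilon)}.$$
The function $H$ is continuous and nonincreasing, and $\ln(1+K)\le H\le K$.

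- **Target accuracy.** Let $\varepsilon_*$ be the unique solution in $(0,1]$ of
$$T\varepsilon^{D+2}=H(\varepsilon). \tag{3}$$
If $T<H(1)$, there is no solution. We then set $\varepsilon_*=1$, and the algorithm uses any classifier and buys no labels.

**Algorithm 1: Classifier Selection by Cross-Scoring**

Set $\varepsilon=\varepsilon_*$ and $\rho=\rho(\varepsilon)$. Run a separate learner in each cell of the $\varepsilon$-partition.

*Case 1: $K\rho\le1$.* Choose $f=f^t$ by the bandit algorithm Tsallis-INF [22]. Buy no label, and give Tsallis-INF the loss $\big(1+c_f-\tfrac12u_f(O^t)\big)/3$.

*Case 2: $K\rho>1$.* Set $\beta=1/(2+\ln(K\rho))$ and $\lambda=\varepsilon\rho^{1-\beta}/9$. Start from $Z=0\in\mathbb R^K$. For each request in the cell:

1. Draw $f^t$ from the distribution $p$ that maximizes
$$\lambda\langle p,Z\rangle+\frac{1}{\beta(1-\beta)}\sum_gp_g^{1-\beta}. \tag{4}$$
2. Compute all the scores $v_g$ from (2), using the matrices at $\theta^t$.
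3. If $\delta\varepsilon<1$, buy the label independently with probability $\rho^2$, and set, for every $g$,
$$z_g=\tfrac12v_g(O^t)+\frac{\tau^t}{2\rho}v_g(Y^t)-c_g. \tag{5}$$
If $\delta\varepsilon\ge1$, buy no label, and set, for every $g$,
$$z_g=\tfrac12v_g(O^t)+\varepsilon|v_g(O^t)|-c_g. \tag{6}$$
4. Update $Z\leftarrow Z+z$.

The square root arises as follows. Lemma 1 gives $|v_g|\le1/\rho$ and, more importantly, $\sum_gp_g|v_g|\le1$. The output term of (5) therefore has average variance of order $1/\rho$. The labels need to correct only the remainder $\rho v_g$, and at labeling rate $q$ this adds variance of order $\rho/q$. The two terms balance at $\rho=\sqrt q$, where their sum is of order $1/\sqrt q$. Labels alone give $1/q$.

### B. Learning Regret Analysis

**Theorem 1.** *Let $\eta=0$ and let the confusion matrices be known. For all $T,K,m,\delta$ and every context sequence, Algorithm 1 satisfies*

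$$\mathrm{Reg}(T)\le(200\cdot2^d+8)\,T\varepsilon_*.$$

*Proof:* See Appendix A.

**Theorem 2.** *For all $T,K,\delta,d,\alpha$, there are a context sequence and $K$ context-independent confusion matrices, on at most $2K+1$ activities and with all recalls at least $1/2$, with the following property. For every policy that knows the sequence and the matrices, some mix satisfying Assumption 1 gives*

$$\mathrm{Reg}(T)\ge T\varepsilon_*/8000.$$

*The sensing costs can be taken to be zero. If the policy may inspect $O^t$ before choosing $\tau^t$, the same bound holds with $H(\varepsilon)$ replaced by $\min\{K,1/\rho(\varepsilon)\}$ in the definition of $\varepsilon_*$.*

*Proof:* See Appendix B.

The minimax regret is therefore $\Theta(T\varepsilon_*)$, with constants that depend only on $d$. Choosing which requests to label after seeing the output can save at most a logarithmic factor in $K$. Table I lists the regimes of (3).

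**TABLE I.** Order of the minimax regret when $\varepsilon_*<1$. Here $\rho=\rho(\varepsilon_*)$ and $\Lambda=\ln(1+K\rho)$.

| Regime | Order of $\varepsilon_*$ | Regret for $d=0$ |
|---|---|---|
| $K\rho\le1$ | $(K/T)^{1/(D+2)}$ | $\sqrt{KT}$ |
| $\delta\le\varepsilon_*$ | $(\ln K/T)^{1/(D+2)}$ | $\sqrt{T\ln K}$ |
| $K\rho>1$ and $\varepsilon_*<\delta<1/\varepsilon_*$ | $(\delta\Lambda^2/T^2)^{1/(2D+5)}$ | $\delta^{1/5}\Lambda^{2/5}T^{3/5}$ |
| $K\rho>1$ and $\delta\ge1/\varepsilon_*$ | $(\Lambda/T)^{1/(D+3)}$ | $\Lambda^{1/3}T^{2/3}$ |

The first and last rows use no labels. In the last row, the regret is sublinear even when there are so many classifiers that most are never activated.

Consider the example $d=2$, $\alpha=1$ of [1], whose bound is $T^{6/7}$, and fix a positive price. A policy that discards unlabeled outputs has worst-case regret $\Omega(T^{4/5})$, even with two classifiers and under the assumptions of this section (Appendix C). Algorithm 1 achieves $O(T^{3/4})$ for fixed $K$, and $O(T^{7/9}\ln^{2/9}K)$ whenever $K$ is at most polynomial in $T$.

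**Remark 1.** Exact knowledge of the matrices is not essential. Theorem 1 holds with a larger constant, after a small change to the algorithm, if the ACM has stochastic matrices $\hat C_f$ with diagonal entries at least $1/2$ and

$$|\hat C_f(y,k)-C_f(y,k)|\le\varepsilon_*\big(C_f(y,k)+1/m\big)\quad\text{for all }y,k.$$

The change is given at the end of Appendix A.

## V. PERSONALIZED CLASSIFICATION WITH UNKNOWN CONFUSION MATRICES

The system of [1] starts with no knowledge of its classifiers' accuracies. We now return to that setting and allow any $\eta$. In this section, constants may depend on $K$, $m$ and $d$.

### A. Algorithm Description

Labels now have two uses. They calibrate the classifiers, which must be done once per profile cell. If $\eta>0$, they also measure the part of the accuracy that the outputs cannot reveal. That part has size of order $\eta$, so a coarser partition suffices for it.

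**Algorithm 2: Classifier Selection with Online Calibration**

The parameter is $\varepsilon\in(0,1)$. Keep matrix estimates $\hat C_f$ in each cell of the $\varepsilon$-partition of the profile space. Keep a Tsallis-INF learner in each cell of the $\varepsilon$-partition of the context space. Estimates use earlier slots only and start from arbitrary distributions. In each slot:

1. *Calibration.* With probability $q_1=\varepsilon/\max\{1,\delta\}$, activate a uniformly random classifier $f$ and buy the label. Add $O^t$ to the empirical distribution that forms row $Y^t$ of $\hat C_f$.
2. *Selection.* Otherwise let Tsallis-INF choose $f$. Raise any diagonal entry of $\hat C_f$ that is below $1/2-\eta$ to that value, taking the mass from the rest of its row. Compute $u_f$ from the resulting matrix, and report the loss
$$\ell_f=\Big(1+c_f-\tfrac12u_f(O^t)-\eta\,\hat\pi^\top u_f\Big)\Big/3. \tag{7}$$
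3. *Survey.* If $\eta>\varepsilon$, also buy the label with independent probability $q_2=\min\{1,\varepsilon/\delta\}$. The estimate $\hat\pi$ is the empirical distribution of these labels in the current cell of the $(\varepsilon/\eta)$-partition. If $\eta\le\varepsilon$, let $\hat\pi$ be any distribution.

### B. Learning Regret

Define

$$\varepsilon_1=T^{-\frac1{D+2}},\qquad \varepsilon_2=\min\Big\{1,\big(\tfrac\delta T\big)^{\frac1{D_0+3}}\Big\},\qquad \varepsilon_3=\min\Big\{\eta,\big(\tfrac{\delta\eta^{D+2}}T\big)^{\frac1{D+3}}\Big\}.$$

**Theorem 3.** *Fix $K,m\ge2$ and $d_0<d$. With unknown confusion matrices, the minimax regret is*

$$\Theta\big(T\max\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}\big),$$

*uniformly in $T\ge1$, $\delta\in[0,\infty)$ and $\eta\in[0,1/2]$. The lower bound $\Omega(T\max\{\varepsilon_1,\varepsilon_3\})$ holds even for known matrices.*

**Corollary 1.** *Fix $K,m\ge2$, $d\ge1$, $\eta$, and a price $0<\delta<\infty$. If $\eta=0$ and $d_0<d$, the minimax regret is $\Theta(T^{\frac{d+\alpha}{d+2\alpha}})$, the same order as with free labels. In every other case it is $\Theta(T^{\frac{d+2\alpha}{d+3\alpha}})$.*

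*Proof:* See Appendix C for both statements.

Thus one context coordinate that affects only the activity mix is enough to absorb the whole labeling cost. The term $\varepsilon_3$ also shows that the recall condition of Theorem 1 is sharp. With any fixed lower threshold, two known classifiers already force the exponent $(d+2\alpha)/(d+3\alpha)$.

## VI. CONCLUSIONS

When classifiers recognize each activity at least half of the time, an unlabeled output is informative about all of them. With known confusion matrices, this replaces the labeling rate by its square root, and equation (3) gives the minimax regret up to constants. With unknown matrices, the outputs can remove the effect of the label price on the optimal rate.

Two questions remain open. Theorem 2 uses a number of activities comparable to $K$, and we have not determined the rate for a prescribed smaller $m$. Theorem 3 does not give the optimal dependence on $K$ and $m$.

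## APPENDIX A: PROOF OF THEOREM 1

We use the following published result [22, Theorem 1]. For losses in $[0,1]$ chosen by an adaptive adversary, Tsallis-INF with importance-weighted estimators satisfies, for every $N$ and every fixed arm $g$,

$$\mathbb E\sum_{t=1}^N(\ell^t_{f^t}-\ell^t_g)\le4\sqrt{KN}+1. \tag{8}$$

The three lemmas below control the scores, the reward estimates and the weight update, in that order.

**Lemma 1.** *Under Assumption 2, the scores (2) are well defined, and for every activity $y$,*

$$|v_g(y)|\le\frac{1+2\eta}{\rho}\quad\text{for all }g,\qquad\sum_gp_g|v_g(y)|\le1.$$

*In particular, $|u_f(y)|\le1$.*

*Proof:* Put $\bar\gamma=\sum_gp_g\gamma_g$. In row $y$ of $\bar C+(2\eta+\rho)I$, the diagonal entry exceeds the sum of the other entries by

$$2\bar C(y,y)-1+2\eta+\rho=\bar\gamma(y)+\rho>0.$$

The matrix is therefore invertible. Row $y$ of its defining equation gives

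$$(\bar C(y,y)+2\eta+\rho)|v_g(y)|\le\gamma_g(y)+\sum_{k\ne y}\bar C(y,k)|v_g(k)|.$$

Take any weights $w_g\ge0$, and let $y$ maximize $F(y)=\sum_gw_g|v_g(y)|$. Multiply the last inequality by $w_g$, sum over $g$, and use $F(k)\le F(y)$. This gives

$$(\bar\gamma(y)+\rho)F(y)\le\sum_gw_g\gamma_g(y).$$

A point mass $w$ yields the first claim, since $\gamma_g\le1+2\eta$. For $w=p$ the right side equals $\bar\gamma(y)$, which yields the second. ∎

**Lemma 2.** *Consider a slot in Case 2 of Algorithm 1, and condition on the past.*

*(a) We have $\mathbb Ez_g=\mu(g)-\frac12+b_g$, where $b_g\ge0$ and $\sum_gp_gb_g\le\frac32\varepsilon$.*

*(b) We always have $\lambda p_g^\beta|z_g|\le\frac13$. Moreover, $\lambda\,\mathbb E\sum_gp_g^{1+\beta}z_g^2\le\varepsilon$.*

*Proof:* (a) Given $Y^t=y$, the output has distribution $\bar C(y,\cdot)$. Under (5), the conditional mean of $z_g+c_g$ is

$$\tfrac12\big((\bar C+\rho I)v_g\big)(y)=\tfrac12\gamma_g(y).$$

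By (1), the claim holds with $b_g=0$.

Under (6) we have $\rho=\varepsilon$, and the conditional mean is

$$\tfrac12\gamma_g(y)+\Big[\varepsilon(\bar C|v_g|)(y)-\tfrac\varepsilon2v_g(y)\Big].$$

The bracket is nonnegative because $\bar C(y,y)\ge1/2$. Its $p$-average is at most $\frac32\varepsilon$ by Lemma 1. Now average over $y$.

(b) Let $A=\frac52+\frac{\tau^t}{2\rho}$. Lemma 1 gives $\sum_gp_g|z_g|\le A$ and $|z_g|\le A/\rho$. Hence

$$p_g^\beta|z_g|=(p_g|z_g|)^\beta|z_g|^{1-\beta}\le A\rho^{\beta-1},\qquad \sum_gp_g^{1+\beta}z_g^2\le A^2\rho^{\beta-1}.$$

Since $A\le3/\rho$ and $\varepsilon\le\rho$, we have $\lambda A\rho^{\beta-1}=\varepsilon A/9\le1/3$. Since $\mathbb E\tau^t\le\rho^2$, we have $\mathbb EA^2\le\frac{25}4+\frac52+\frac14=9$. This proves the second claim. ∎

**Lemma 3.** *Let $0<\beta\le1/2$, and let $p^t$ maximize (4) with $Z=Z^t=\sum_{s<t}z^s$. If $\lambda(p_g^t)^\beta|z^t_g|\le1/3$ for all $t,g$, then for every classifier $h$,*

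$$\sum_{t=1}^N\big(z_h^t-\langle p^t,z^t\rangle\big)\le\frac{K^\beta}{\lambda\beta(1-\beta)}+\lambda\sum_{t=1}^N\sum_g(p^t_g)^{1+\beta}(z^t_g)^2.$$

*Proof:* This is the usual regularized-leader argument, which we include because $z^t$ takes both signs. Let $\psi(x)=-x^{1-\beta}/(\beta(1-\beta))$, let $D_\psi$ be its Bregman divergence, and let $\Phi(Z)$ be the maximum of (4).

The maximizer $p^t$ is interior, so $\lambda Z_g^t-\psi'(p_g^t)$ does not depend on $g$. Therefore

$$\Phi(Z^{t+1})-\Phi(Z^t)-\lambda\langle p^t,z^t\rangle=\max_x\sum_g\big[\lambda z_g^t(x_g-p_g^t)-D_\psi(x_g,p_g^t)\big],$$

where $x$ ranges over distributions. Relax this constraint to $x\ge0$, so that the coordinates separate.

Fix $p>0$ and let $\varphi(s)=\max_{x\ge0}[s(x-p)-D_\psi(x,p)]$ for $|s|p^\beta\le1/3$. The maximizer is $x(s)=p(1-\beta sp^\beta)^{-1/\beta}$, and $\varphi'(s)=x(s)-p$. Thus $\varphi(0)=\varphi'(0)=0$, and

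$$\varphi''(s)=p^{1+\beta}(1-\beta sp^\beta)^{-(1+\beta)/\beta}\le2p^{1+\beta}.$$

The last step uses Bernoulli's inequality: $(1-\beta/3)^{(1+\beta)/\beta}\ge1-(1+\beta)/3\ge1/2$. Hence $\varphi(s)\le p^{1+\beta}s^2$.

Apply this with $s=\lambda z_g^t$ and sum over $g$ and $t$. The lemma follows from $\Phi(Z^{N+1})\ge\lambda Z_h^{N+1}$ and $\Phi(0)=K^\beta/(\beta(1-\beta))$. ∎

*Proof of Theorem 1:* If $T<H(1)$, the regret is at most $2T=2T\varepsilon_*$. Otherwise (3) holds, and the number $S$ of cells satisfies

$$SH\le2^dT\varepsilon^2. \tag{9}$$

In each cell we compare with the classifier that is best at the center. This loses at most $4\varepsilon T$ in total.

*Case 1.* The losses lie in $[0,1]$ by Lemma 1. Since $C_fu_f=\gamma_f-\varepsilon u_f$, three times the mean loss of $f$ is within $\varepsilon/2$ of $\frac32-\mu(f)$. Apply (8) in each nonempty cell and use the Cauchy–Schwarz inequality to get

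$$\mathrm{Reg}(T)\le15\sqrt{KST}+5\varepsilon T.$$

As $K\rho\le1$, we have $K\le2H$. By (9), the regret is at most $(15\cdot2^{(d+1)/2}+5)\varepsilon T$, which is within the claimed bound.

*Case 2.* We have $(K\rho)^\beta\le e$ and $1/\beta\le4\ln(1+K\rho)$. Therefore

$$\frac{K^\beta}{\lambda\beta(1-\beta)}\le\frac{18(K\rho)^\beta}{\beta\varepsilon\rho}\le\frac{200H}\varepsilon.$$

By Lemmas 2 and 3, a cell with $N$ requests loses at most $200H/\varepsilon+\frac52\varepsilon N$ in expected reward against its comparator. Labels are bought only when $\delta\varepsilon<1$, and they then cost $\delta\rho^2\le\varepsilon$ per slot. Summing over cells and using (9) gives $\mathrm{Reg}(T)\le(200\cdot2^d+8)\varepsilon T$. ∎

*Proof of Remark 1:* Compute all scores from the matrices $\hat C_f$. Each row is off by at most $2\varepsilon$ in $\ell_1$ norm. This changes the rewards, and the mean losses in Case 1, by $O(\varepsilon)$.

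In Case 2, halve $\lambda$ and add to $z_g$ the term

$$a_g=\frac\varepsilon2\Big(|v_g(O^t)|+\frac1m\sum_k|v_g(k)|\Big).$$

Given $Y^t=y$, the error that $\hat C$ causes in the mean of $\frac12v_g(O^t)$ is at most $\mathbb E[a_g\mid Y^t=y]$ in absolute value. The added bias is therefore nonnegative, and by Lemma 1 its $p$-average is at most $2\varepsilon$. Lemma 2(b) holds with $A+1$ in place of $A$, since $A+1\le4/\rho$ and $\mathbb E(A+1)^2\le16$. The rest of the proof is unchanged apart from constants. ∎

## APPENDIX B: PROOF OF THEOREM 2

We first reduce to a single context.

**Lemma 4.** *Let $\zeta\in(0,1]$, and let $G$ be the set of points of $[0,1]^k$ whose coordinates are multiples of $h=\zeta^{1/\alpha}$. Then $|G|\ge\zeta^{-k/\alpha}$. Suppose that distributions $P_a$, $a\in G$, all lie within total variation $\zeta/4$ of a distribution $P$. Then they extend to a family with $\mathrm{TV}(P_\theta,P_{\theta'})\le\|\theta-\theta'\|^\alpha$, each member being a mixture of $P$ and one $P_a$.*

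*Proof:* We have $|G|=(\lfloor1/h\rfloor+1)^k\ge h^{-k}$. Put $\phi_a(\theta)=(1-2\|\theta-a\|/h)_+$ and

$$P_\theta=P+\sum_a\phi_a(\theta)(P_a-P).$$

At most one $\phi_a$ is nonzero at any point. Between points at distance $r$, at most two of them change, each by at most $\min\{1,2r/h\}\le2r^\alpha/\zeta$. ∎

We spread the $T$ requests as evenly as possible over $G$ and draw an independent hypothesis at each point. From the viewpoint of one point, everything observed elsewhere can be simulated by internal randomization. Lower bounds on the average regret at single points therefore add up.

**Parameters.** Let $\varepsilon=\varepsilon_*$, $\rho=\rho(\varepsilon)$ and $H=H(\varepsilon)$, so that $T\varepsilon^{D+2}\le H$. Use Lemma 4 with $\zeta=\varepsilon$ and $k=d$. Each point receives

$$N\le T\varepsilon^D+1\le2H/\varepsilon^2 \tag{10}$$

requests. Set

$$n=\lfloor\min\{1/\rho,K/2\}\rfloor,\qquad\Delta=\varepsilon/1000,\qquad\kappa=8n\Delta\le0.008.$$

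Let $J\ge2$ be the largest power of two not exceeding $K/n$, and put $B=\ln(1+J/256)$.

If $K\rho\le2$, then $n\ge K/4\ge H/4$. Otherwise $n\ge1/(2\rho)$ and $1+J\ge1+K\rho/2\ge\sqrt{1+K\rho}$. In both cases $n\ln(1+J)\ge H/4$. By concavity of the logarithm,

$$nB\ge H/1024. \tag{11}$$

**Activities.** Let $X\subset\{\pm1\}^J$ consist of the rows of a Hadamard matrix of order $J$ and their negatives. Then $\sum_{x\in X}x_jx_k=0$ for $j\ne k$, and every monomial of odd degree sums to zero over $X$.

There is one background activity $*$, and there are activities $(i,x)$ for $1\le i\le n$ and $x\in X$. We call $i$ the *group*. The number of activities is $2nJ+1\le2K+1$.

**Classifiers.** For $i\le n$ and $j\le J$, classifier $(i,j)$ has zero sensing cost and acts as follows.

- On an activity $(i,x)$ with $x_j=1$, it is always correct.
- On any other activity $(i',x)$, it outputs $(i',x)$ or $(i',-x)$ with equal probability.
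- On $*$, it outputs $*$ with probability $1/2$, and otherwise a uniformly random activity of group $i$.

All recalls are $1/2$ or $1$. The other $K-nJ$ classifiers are copies of $(1,1)$, and we identify them with it.

**Mixes.** Put $w=1/(2n|X|)$. The null mix gives mass $1/2$ to $*$ and mass $w$ to every other activity. Alternative $(i,j)$ changes the mass of each $(i,x)$ to $w(1+\kappa x_j)$ and leaves the other groups alone. Its distance from the null is $2\Delta\le\varepsilon/4$, so Lemma 4 applies.

Under alternative $(i,j)$, the accuracy of classifier $(i',j')$ is

$$\frac12+\frac12\sum_{x:\,x_{j'}=1}\pi(i',x)=\frac12+\frac1{8n}+\Delta\,\mathbf 1\{(i',j')=(i,j)\}.$$

Thus classifier $(i,j)$ beats every other classifier by $\Delta$.

**Lemma 5.** *Fix the ACM's choices in one slot. Let $1+\xi_{ij}$ be the likelihood ratio of that slot's observation under alternative $(i,j)$ against the null. Under the null, $\mathbb E_0\xi_{ij}=0$, $\mathbb E_0\xi_{ij}\xi_{ik}=0$ for $j\ne k$, and*

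$$\mathbb E_0\xi_{ij}^2\le\iota_i:=16\Delta^2\,\mathbf 1\{\text{the classifier is in group }i\}+32n\Delta^2\tau.$$

*Proof:* If the label is bought, then $\xi_{ij}=\kappa x_j$ when $Y=(i,x)$, and $\xi_{ij}=0$ when $Y$ is outside group $i$. The claims follow from the properties of $X$, with second moment $\kappa^2/(2n)=32n\Delta^2$.

Suppose that the label is not bought. For a classifier outside group $i$, the output distribution depends on that group's masses only through the sums $\pi(i,x)+\pi(i,-x)=2w$. Hence $\xi_{ij}=0$.

Classifier $(i,j')$ outputs $(i,x)$ with probability $\frac w2(n+2+x_{j'}+\kappa x_j)$, and the probabilities of its other outputs do not depend on $\kappa$. So $\xi_{ij}=\kappa x_j/(n+2+x_{j'})$ on the output $(i,x)$. This has mean zero under the null, and

$$\mathbb E_0\xi_{ij}\xi_{ik}=\frac{w\kappa^2}2\sum_{x\in X}\frac{x_jx_k}{n+2+x_{j'}}.$$

The factor $1/(n+2+x_{j'})$ is an affine function of $x_{j'}\in\{\pm1\}$, so the sum vanishes for $j\ne k$. For $j=k$, the expression is at most $\kappa^2/(4n^2)=16\Delta^2$. ∎

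*Proof of Theorem 2:* At each grid point, draw the null with probability $1/2$ and a uniformly random alternative otherwise. Fix a point with $N\ge1$ requests. Let $M$ be the number of labels bought there, and let $N_{ij}$ be the number of uses of classifier $(i,j)$. It suffices to show that the average regret at this point is at least $\Delta N/8$.

*Many labels.* Suppose that $\mathbb E_0M>N/n^2$. Then $n\ge2$, so $\rho<1$ and $\delta/n^2\ge\delta\rho^2\ge\varepsilon$. The regret under the null is at least $\varepsilon N$, which is enough.

*Few labels.* Now suppose that $\mathbb E_0M\le N/n^2$. Let $W_i(t)$ be the sum of $\iota_i$ over the first $t$ requests, and let $E_i=\{W_i(N)\le B\}$. We have

$$\sum_i\mathbb E_0W_i(N)=16\Delta^2N+32n^2\Delta^2\,\mathbb E_0M\le48\Delta^2N.$$

Markov's inequality, (10) and (11) give

$$\frac1n\sum_i\mathbb P_0(E_i^c)\le\frac{48\Delta^2N}{nB}<\frac14. \tag{12}$$

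Define the stopped likelihood ratios

$$L_{ij}=\prod_{t=1}^N\big(1+\xi^t_{ij}\mathbf 1\{W_i(t)\le B\}\big).$$

On $E_i$, this is the likelihood ratio of the whole history. The indicator in slot $t$ is determined before that slot's observation. Lemma 5 therefore gives $\mathbb E_0L_{ij}=1$, and $\mathbb E_0L_{ij}L_{ik}=1$ for $j\ne k$.

By the same lemma, the squared partial product, multiplied by $\exp(-\sum_{s\le t}\iota_i^s\mathbf 1\{W_i(s)\le B\})$, is a supermartingale. The sum in the exponent never exceeds $B$, so $\mathbb E_0L_{ij}^2\le e^B$.

For fixed $i$, the variables $L_{ij}-1$ are thus centered and uncorrelated, with variance at most $e^B-1=J/256$. It follows that

$$\mathbb E_0\Big|\frac1J\sum_j(L_{ij}-1)\Big|\le\frac1{16},\qquad\frac1J\,\mathbb E_0\max_j|L_{ij}-1|\le\frac1{16}.$$

Write $L_{ij}=1+(L_{ij}-1)$, and use these two bounds together with $\sum_jN_{ij}\le N$ and $J\ge2$. We obtain

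$$\frac1J\sum_j\mathbb E_{ij}\Big[1-\frac{N_{ij}}N\Big]\ \ge\ \frac1J\sum_j\mathbb E_0\Big[\mathbf 1_{E_i}L_{ij}\Big(1-\frac{N_{ij}}N\Big)\Big]\ \ge\ \frac12\mathbb P_0(E_i)-\frac18.$$

By (12), the average of the right side over $i$ is at least $1/4$. The mean regret over the alternatives is therefore at least $\Delta N/4$, and the mean under the prior is at least $\Delta N/8$. Summing over the grid gives $\Delta T/8=T\varepsilon_*/8000$.

*Requests that depend on the output.* Replace $H$ by $H'=\min\{K,1/\rho\}$ in the definition of $\varepsilon$, and use the same construction. Since $1\le H'\le4n$, (10) becomes $N\le8n/\varepsilon^2$. The case of many labels is unchanged, so assume $\mathbb E_0M\le N/n^2$.

An observation with likelihood ratio $1+\xi$, where $|\xi|\le1/2$, contributes at most $\mathbb E_0\xi^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})$. The outputs are covered by Lemma 5. Given an output outside group $i$, the label has conditional likelihood ratio $1$. Given an output in group $i$, that ratio is within $2\kappa$ of $1$. The chain rule gives, for each $j$,

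$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le16\Delta^2N+4\kappa^2\,\mathbb E_0M\le272\Delta^2N.$$

By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{ij}N_{ij}/N$ over $(i,j)$ is at most $\frac12+\sqrt{136\Delta^2N/n}<\frac34$. The mean regret over the alternatives is again at least $\Delta N/4$. ∎

## APPENDIX C: PROOFS OF THEOREM 3 AND COROLLARY 1

**Lemma 6.** *Divide the slots into $G$ fixed sets. Give each slot a distribution $P_t$ on $m$ symbols, so that distributions in the same set are within total variation $\zeta$. Suppose that each slot independently yields a sample of $P_t$ with probability $r$. Let $\hat P_t$ be the empirical distribution of the earlier samples in the set containing $t$, or any distribution if there are none. Then*

$$\sum_t\mathbb E\,\mathrm{TV}(\hat P_t,P_t)\le\zeta T+2\sqrt{mGT/r}.$$

*Proof:* Given the positions of $b$ earlier samples, the bias is at most $\zeta$, and bounding the variance of each coordinate shows that the expected error is at most $\zeta+\sqrt{m/(b+1)}$. This also holds for $b=0$. At the $k$th slot of a set, $b$ is binomial with parameters $k-1$ and $r$, so $\mathbb E[1/(b+1)]\le1/(kr)$. Apply Jensen's inequality, sum over $k$, and use the Cauchy–Schwarz inequality over the sets. ∎

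*Upper bound.* We show that Algorithm 2 has regret $O(\varepsilon T)$ whenever

$$T\varepsilon^{D+2}\ge1,\qquad T\varepsilon^{D_0+3}\ge\max\{1,\delta\},\qquad\text{and}\quad\big(\eta\le\varepsilon\ \text{ or }\ T\varepsilon^{D+3}\ge\delta\eta^{D+2}\big). \tag{13}$$

If $d_0<d$, then $D_0+3\le D+2$. Hence $\varepsilon=\max\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$ satisfies (13) whenever it is below $1$. If it equals $1$, the trivial bound $2T$ suffices.

The calibration slots cost at most $(2+\delta)q_1T\le3\varepsilon T$, and the survey labels cost at most $\varepsilon T$. For the remaining regret, define the errors at context $\theta^t$ by

$$e_{t,f}=\sum_y\pi(y)\,\mathrm{TV}\big(\hat C_f(y,\cdot),C_f(y,\cdot)\big),\qquad e'_t=\mathrm{TV}(\hat\pi,\pi).$$

The quantity $\mathbb Ee_{t,f}$ is the expected error of row $Y^t$. Condition on the whole activity sequence. Apply Lemma 6 with one set for each pair of a profile cell and an activity, and with $r=q_1/K$. Raising a diagonal entry at most doubles the error of its row. Since $Tq_1\ge\varepsilon^{-D_0-2}$ by (13), we get $\sum_t\mathbb Ee_{t,f}=O(\varepsilon T)$ for every $f$.

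If $\eta>\varepsilon$, then $Tq_2\ge(\eta/\varepsilon)^{D+2}$ by (13). Lemma 6 with $\zeta=\varepsilon/\eta$ gives $\eta\sum_t\mathbb Ee'_t=O(\varepsilon T)$. If $\eta\le\varepsilon$, this bound is immediate.

By Lemma 1, $|u_f|\le1$, so the loss (7) lies in $[0,1]$. Equation (1) and the definition of $u_f$ give, conditionally on the past,

$$\Big|3\,\mathbb E\ell_f-\big(\tfrac32-\eta-\mu(f)\big)\Big|\le2e_{t,f}+2\eta e_t'+\tfrac\varepsilon2.$$

Condition on which slots are calibration slots, and apply (8) in each cell. Bound the error of the chosen classifier by $\sum_fe_{t,f}$. With $S\le2^d\varepsilon^{-D}$ cells, the selection slots contribute $15\sqrt{KST}+O(\varepsilon T)$. This is $O(\varepsilon T)$ by (13).

*Lower bound.* It suffices to take $K=m=2$. Further classifiers are copies, and further activities have zero mass and recall one.

We use Lemma 4 with two equally likely hypotheses $\pm$ at each grid point. They make opposite classifiers optimal, with a gap $\Delta$. By the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [23, Ch. 14], the two regrets at a point with $N$ requests and $M$ labels sum to at least

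$$\tfrac12\Delta Ne^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}+\delta\,\mathbb E_+M. \tag{14}$$

In each instance below, a labeled slot contributes at most $2\zeta^2$ to the divergence. This follows from the bound $(a-b)^2/(b(1-b))$ on the divergence between Bernoulli distributions with means $a$ and $b$.

(a) Take $\zeta=\varepsilon_1$ and $\pi(1)=\frac12\pm\frac\zeta4$. Give the classifiers recalls $(1,\frac12)$ and $(\frac12,1)$, so that $\Delta=\zeta/4$. Since $N\le2\zeta^{-2}$, the divergence is at most $4$, even if every label is bought. The total regret is $\Omega(T\varepsilon_1)$.

(b) Suppose that $\varepsilon_2\ge\varepsilon_1$. Take $\zeta=\varepsilon_2$, and put the grid in the profile space. Let the mix be uniform. Give classifier 1 both recalls $\frac34\pm\frac\zeta8$, and give classifier 2 both recalls $\frac34$. Then $\Delta=\zeta/8$, and the outputs are uniform under either hypothesis. Also $N\le2T\zeta^{D_0}$ and $T\zeta^{D_0+3}\le\delta$, so $\Delta N\le2\delta\zeta^{-2}$.

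(c) Suppose that $\varepsilon_3\ge\varepsilon_1$. Take $\zeta=\varepsilon_3/\eta$ and $\pi(1)=\frac12\pm\frac\zeta4$. Let classifier $f$ output activity $f$ with probability $\frac12+\eta$, whatever the true activity. Then $\Delta=\eta\zeta$, and the outputs again carry no information. Also $N\le2T\zeta^D$ and $\eta T\zeta^{D+3}\le\delta$, so $\Delta N\le2\delta\zeta^{-2}$.

In (b) and (c), the divergence is at most $2\zeta^2\mathbb E_+M$. If $\mathbb E_+M\le\zeta^{-2}$, the first term of (14) is at least $\Delta N/(2e^2)$. Otherwise the second term is at least $\Delta N/2$. Summing over the grid gives $\Omega(T\varepsilon_2)$ and $\Omega(T\varepsilon_3)$, respectively. The matrices in (a) and (c) do not depend on the hypothesis, so they may be disclosed to the policy. This proves Theorem 3. ∎

*Proof of Corollary 1:* For $d_0<d$, compare the three terms of Theorem 3, using $D_0+3\le D+2$. For $d_0=d$, instance (b) still gives $\Omega(T^{(D+2)/(D+3)})$. The choice $\varepsilon=(\max\{1,\delta\}/T)^{1/(D+3)}$ satisfies (13) for large $T$ and gives the matching upper bound. ∎

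Finally, consider a policy that discards unlabeled outputs, at a fixed price $\delta>0$. Use instance (a) with $\zeta=(\delta/T)^{1/(D+3)}$ and $T$ large. Only labeled slots contribute to the divergence, so the argument for (b) and (c) gives regret $\Omega(T^{(D+2)/(D+3)})$. For $D=2$, this is the bound $\Omega(T^{4/5})$ quoted in Section IV.
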